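# Fat Tails and Least-Squares Cross-Validation for Multivariate Conditional Distributions

Claude

*Autonomous unpublished manuscript*

We ask whether least-squares cross-validation of a conditional density survives fat tails in the conditioning variables. There are $p$ continuous conditioning variables and $q$ continuous conditioned variables, possibly with categorical ones. The continuous kernels are Gaussian, nothing is trimmed, and the criterion is minimized globally over bandwidths between $n^{-A}$ and $n^A$, with $A\ge3$. We assume that the covariates have a density and a finite moment of order $r>0$. We also assume that the conditional density is bounded, varies locally with the continuous covariates, and can be estimated at some polynomial rate. With product kernels, cross-validation is then asymptotically optimal if $q=1$, if $r>(p-1)/2$, or if the covariate density is bounded. The threshold is exact: for all $p,q\ge2$ there is a smooth design with $r=(p-1)/2$ under which it is inconsistent. With $q\ge2$ and a full bandwidth matrix for the response, a single Pareto covariate can make the integrated squared error diverge. A simple restriction of the search prevents both failures.

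*Key Words:* Cross-validation; Multivariate conditional distributions; Fat tails.
*JEL Classification Numbers:* C14, C30.

## 1. INTRODUCTION

This paper studies the conditional density estimator of Racine, Li, and Zhu (2004) when the conditioning variables have fat tails. Those authors prefer least-squares to likelihood cross-validation because the latter fails for fat-tailed data (Schuster and Gregory (1981), Hall (1987)). Their theory, however, assumes a bounded support, and they suggest trimming when the support is unbounded. Is their criterion, as it stands, immune to fat tails? For Gaussian product kernels, and under assumptions (A1) to (A3) below, the answer depends on the dimensions. The criterion is immune if either variable set has only one continuous component. When both have several, a covariate moment of order $r$ guarantees asymptotic optimality if and only if $r>(p-1)/2$. Our counterexample has an unbounded covariate density, and we show that this is unavoidable. If the kernel of a multivariate response may also be rotated, an ordinary Pareto design suffices for failure.

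The closest earlier result is that of Stone (1984), who proved the asymptotic optimality of least-squares cross-validation for bounded unconditional densities with no tail condition. For conditional densities the criterion was studied by Youndjé, Sarda, and Vieu (1994), Fan and Yim (2004), and Hall, Racine, and Li (2004). The optimality results known to us follow Härdle and Marron (1985) in confining the loss to a region where the covariate density is bounded away from zero. Ours need neither such a region nor a smooth covariate density. Other related work includes Bertin, Lacour, and Rivoirard (2016) on pointwise oracle inequalities, Schafgans and Zinde-Walsh (2026) on irregular designs in regression, and Duong and Hazelton (2005), Conn and Li (2019), and Moriyama (2026) on bandwidth matrices. Tied observations are known to drive the least-squares criterion to $-\infty$ (Silverman (1986), Chiu (1991)). Our failures rest on the same inequality between the height of a kernel and its squared norm, but they occur without ties.

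Section 2 describes the estimator and states the results, Section 3 applies them to three data generating processes, and Section 4 concludes. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

## 2. CROSS-VALIDATION OF CONDITIONAL DISTRIBUTIONS

Let $X=(X^c,X^d)$ and $Y=(Y^c,Y^d)$, where $X^c\in\mathbb R^p$, $Y^c\in\mathbb R^q$ and $p,q\ge1$. The discrete parts take finitely many values and may be absent. Integrals include sums over discrete components. We write $m$ for the density of $X$ and $g_x=g(\cdot|x)$ for the conditional density of $Y$. The $L^2$ norm and inner product in $y$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

For discrete variables we use the product kernel $L$ of Aitchison and Aitken (1976). A variable with $c_t$ categories contributes the factor $1-\lambda_t$ when the two arguments agree, and $\lambda_t/(c_t-1)$ otherwise. Let $\phi_H$ be the $N(0,H^2)$ density, where $H$ is symmetric and positive definite. Define
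$$k(x,\tilde x)=\exp\Big\{-\sum_{s=1}^p\frac{(x^c_s-\tilde x^c_s)^2}{2h_s^2}\Big\}\frac{L(x^d,\tilde x^d)}{L(x^d,x^d)},\qquad K(y,\tilde y)=\phi_H(y^c-\tilde y^c)L(y^d,\tilde y^d). \tag{1}$$
The weights and the leave-one-out weights are
$$W_i(x)=\frac{k(x,X_i)}{\sum_jk(x,X_j)},\qquad W_{li}=\frac{k(X_l,X_i)}{\sum_{j\ne l}k(X_l,X_j)}\quad(i\ne l),\qquad W_{ll}=0. \tag{2}$$
We put $\hat g(\cdot|x)=\sum_iW_i(x)K(Y_i,\cdot)$ and $\hat g_{-l}=\sum_iW_{li}K(Y_i,\cdot)$. With $\theta=(h,H,\lambda)$, the loss and the criterion of Racine et al. (2004) are
$$I_n(\theta)=\int\|\hat g(\cdot|x)-g_x\|^2m(x)\,dx,\qquad CV(\theta)=\frac1n\sum_l\|\hat g_{-l}\|^2-\frac2n\sum_l\hat g_{-l}(Y_l). \tag{3}$$

Each variable has its own smoothing parameter, as is usual in practice. Fix $A\ge3$. The search set $\Theta_n$ consists of all $\theta$ such that $H$ is diagonal, the $h_s$ and the eigenvalues of $H$ lie in $[n^{-A},n^A]$, and $\lambda_t\in[n^{-A},1-1/c_t]$. We write $\hat\theta$ for any global minimizer of $CV$ on the search set.

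We make three assumptions.

**(A1)** The $(X_i,Y_i)$ are i.i.d., $X$ has a density $m$, $E|X^c|^r<\infty$ for some $r>0$, and $g\le M<\infty$.

**(A2)** There is a set $Q$, consisting of a cube in $\mathbb R^p$ and a single value of $x^d$, on which $m$ is bounded away from zero and $x\mapsto g_x$ is not almost everywhere constant.

**(A3)** $\inf_{\Theta_n}I_n=O_p(n^{-\gamma})$ for some $\gamma\in(0,1]$.

Assumption (A2) asks that some continuous covariate be relevant somewhere. Other covariates may be irrelevant, and may depend on the relevant ones. Assumption (A3) is a weak smoothness condition. By Lemma 9, it follows from (A1) if, for some $\beta\in(0,1]$,
$$\|g_{\tilde x}(\cdot+u)-g_x\|\le C\,(|u|+|x^c-\tilde x^c|)^\beta\quad\text{whenever }x^d=\tilde x^d, \tag{4}$$
where the shift $u$ acts on $y^c$.

**THEOREM 1.** *Assume (A1) to (A3) and at least one of the following: (i) $q=1$; (ii) $r>(p-1)/2$; (iii) $m$ is bounded. Then, with $\eta=\gamma/\{80(p+2)\}$,*
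$$\frac{I_n(\hat\theta)}{\inf_{\Theta_n}I_n}=1+O_p(n^{-\eta}). \tag{5}$$

Condition (ii) always holds when $p=1$. The next theorem shows that it cannot be weakened when $p,q\ge2$.

**THEOREM 2.** *Let $p,q\ge2$, with no discrete variables. There are integers $n_j\to\infty$ and an infinitely differentiable density $m$, positive on the open unit ball and with $E|X|^{(p-1)/2}<\infty$, for which the following holds. Suppose that $g$ is bounded and satisfies (A2), that the family $\{g_x\}$ is tight, and that $\inf_x\inf_{|y|\le t}g(y|x)>0$ for every $t$. Then, for some $c>0$,*
$$\liminf_{j\to\infty}P\{I_{n_j}(\hat\theta)\ge cj\}\ge e^{-1},\qquad\text{and}\qquad\limsup_{n\to\infty}I_n(\hat\theta)=\infty\ \text{ a.s.}$$

The mechanism is as follows. With large covariate bandwidths, almost every leave-one-out fit averages the whole sample, but the fit at a remote outlier can rest on one observation. If the two responses nearly coincide, the criterion rewards a very narrow response kernel. The ratios of the covariate bandwidths decide which observation is used, and an outlier at distance $D$ can offer about $D^{(p-1)/2}$ choices. Searching over the shape of $H$ multiplies the chance of a near coincidence by $(\log n)^{q-1}$. Failure becomes possible when the product of these two factors exceeds $n$.

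### The Full Bandwidth Matrix Case

When the conditioned variables are dependent, it is natural to let the data orient their kernel. Define $\Theta_n^F$ in the same way as $\Theta_n$, but without requiring $H$ to be diagonal.

**THEOREM 3.** *Let $p=1$ and $q\ge2$, with no discrete variables. Assume (A1), (A2) and $E|Y|<\infty$. Suppose that $X\ge0$ and that $t^\alpha P(X>t)$ has a finite positive limit as $t\to\infty$, for some $\alpha>1/A$. If $\hat\theta$ minimizes $CV$ on $\Theta_n^F$, then $P\{I_n(\hat\theta)\ge cn\}\to1$ for some $c>0$.*

Both failures can be prevented without discarding observations. Define the computable quantity
$$S=S(\theta)=\sum_l\sum_iW_{li}^2, \tag{6}$$
which lies between $1$ and $n$ and measures the effective number of separate local fits.

**THEOREM 4.** *Assume (A1) to (A3), and let the search set be either $\Theta_n$ or $\Theta_n^F$. Then (5) holds, with the infimum taken over the whole search set, in each of these cases: (a) $X^c$ is bounded; (b) $CV$ is minimized subject to $S(\theta)\ge\log n$; (c) $CV$ is minimized subject to $n\det H\ge\log n$.*

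## 3. EXAMPLES

We illustrate the theorems with three data generating processes. The conclusions are analytical, and no simulations are reported. In each case $\epsilon$ is a standard normal vector independent of $X$, so (4) holds with $\beta=1$.

*DGP1.* Let $X$ be multivariate Cauchy and $Y=\Pi X+\epsilon$, for a matrix $\Pi\ne0$. Neither $X$ nor $Y$ has a mean. By Theorem 1(iii), untrimmed cross-validation with product kernels is nevertheless asymptotically optimal for all $p$ and $q$.

*DGP2.* Let $X$ be a scalar Pareto variable with any index $\alpha>1$, and let $Y=(X+\epsilon_1,X+\epsilon_2)$. Cross-validation over $\Theta_n$ is asymptotically optimal. If one off-diagonal parameter is added to $H$, Theorem 3 shows that the loss is at least $cn$ with probability tending to one.

*DGP3.* Let $X=(X_1,X_2)$ have the density of Theorem 2, and let $Y=(\sin X_1+\epsilon_1,\sin X_2+\epsilon_2)$. Assumptions (A1) to (A3) hold with $r=1/2$. By Theorem 1(i), cross-validation is asymptotically optimal for the conditional density of each component of $Y$. By Theorem 2, it is inconsistent for their joint conditional density.

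## 4. CONCLUSION

For Gaussian product kernels and under (A1) to (A3), least-squares cross-validation needs no trimming when the response has one continuous component, when the covariate density is bounded, or when the covariates have more than $(p-1)/2$ moments. Outside these cases one outlying covariate value can make it inconsistent, and a full response bandwidth matrix is more fragile still. The failures concern the global minimizer of the criterion, and either restriction in Theorem 4 removes them.

## APPENDIX A

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$, and $n$ is large. We write $g_i=g_{X_i}$ and note that $\|g_x\|^2\le M$. The number $\kappa=\|K(y,\cdot)\|^2$ does not depend on $y$, and $c\le\kappa\det H\le C$. As an integral operator, $K$ is a symmetric contraction on $L^2$. Let $K^{(2)}$ be its square. Both $J=K$ and $J=K^{(2)}$ satisfy
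$$0\le J\le C\kappa,\qquad\int J(y,\tilde y)\,d\tilde y=1,\qquad\|J(y,\cdot)\|^2\le\kappa. \tag{A.1}$$
Define
$$\hat I_n=\frac1n\sum_l\|\hat g_{-l}-g_l\|^2,\qquad\Delta=CV-\frac1n\sum_l\{\|g_l\|^2-2g_l(Y_l)\}. \tag{A.2}$$
Then $\Delta$ and $CV$ have the same minimizers. Let $R$ and $\hat R$ be the expectations of $I_n$ and $\hat I_n$ given $X_1,\dots,X_n$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-t})$ for every $t$, uniformly in $\theta$. We write $U\prec V$ if $|U|\le n^\varepsilon V$ w.o.p. for every $\varepsilon>0$. Such bounds hold simultaneously on any nonrandom set of polynomially many $\theta$. Finally, we put $\delta=\gamma/\{16(p+2)\}$, so that $\eta=\delta/5$.

### Proof of Theorem 1

Let $\mathcal N$ be the grid of Lemma 1. Steps 1 and 2 apply to both search sets and use only (A1) and (A2), with any $\gamma\in(0,1]$. Their conclusions hold for all $\theta\in\mathcal N$ at once, with probability tending to one.

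*Step 1: three kinds of smoothing parameters.* Let $G=E\|g_X\|^2$. The average subtracted in (A.2) tends to $-G$. Also $\|\hat g(\cdot|x)\|^2\le\kappa$ and $CV\ge-C\kappa$. We may therefore fix $\kappa_0>0$ such that
$$\min(I_n,\Delta)\ge G/2\quad\text{if }\kappa<\kappa_0. \tag{A.3}$$
When $\kappa\ge\kappa_0$, call $\theta$ *fine* if $S\ge n^\delta$ and *coarse* otherwise.

For fine $\theta$, Lemma 2 gives $\hat R\ge c\kappa n^{\delta-1}$. Lemma 4 then gives $R=\hat R\{1+O(n^{-\eta})\}$, and Lemma 6(i) and (ii) give
$$\Delta=I_n\{1+O(n^{-\eta})\},\qquad I_n\ge c\kappa n^{\delta-1}. \tag{A.4}$$
For coarse $\theta$, Lemma 3 gives $\hat R\ge cn^{-\gamma/4}$, and Lemmas 2 and 4 give $R\ge cn^{-\delta}\hat R$. By the one-sided bound in Lemma 6(i),
$$I_n\ge R/2\ge n^{-\gamma/2}. \tag{A.5}$$

*Step 2: the criterion at coarse $\theta$.* Call $(l,i)$ *heavy* if $W_{li}>n^{-\delta}$. There are at most $n^{3\delta}$ heavy pairs, and their weights sum to at most $n^{2\delta}$. Each error term in Lemma 6(iii) is smaller than $\hat R$ by a power of $n$, so
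$$\Delta\ge\frac34\hat R-\frac2n\sum_{\text{heavy}}W_{li}K(Y_l,Y_i).$$
Call a heavy pair *matched* if $K(Y_l,Y_i)>n^{1/3}$. The unmatched pairs contribute at most $2n^{2\delta-2/3}=o(\hat R)$.

If there are $4t^2$ or more matched pairs, then $t$ of them form a forest. Condition on the covariates. By (A.1), Markov's inequality and successive integration over leaves, a given forest with $t$ edges is matched with probability at most $(Mn^{-1/3})^t$. Hence some such forest is matched with probability at most $(Mn^{3\delta-1/3})^t$. Since $3\delta\le1/16$, this is $o(1/|\mathcal N|)$ for a large fixed $t$. The number of matched pairs is therefore bounded on the grid, and
$$\Delta\ge\frac12\hat R-\frac{C_1}n\max_{l\ne i}W_{li}K(Y_l,Y_i)\quad\text{for coarse }\theta. \tag{A.6}$$

We record a consequence for later use. By (A.3), (A.4), (A.6) and Lemma 1, $CV\ge-C(1+\kappa/n)$ on the whole search set. Since $K\ge0$, we also have $\|\hat g(\cdot|x)\|^2\ge\kappa\sum_iW_i(x)^2\ge\kappa/n$, whence $I_n^{1/2}\ge(\kappa/n)^{1/2}-M^{1/2}$. Thus, if $t_n\to\infty$, then with probability tending to one
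$$\min CV\le-t_n\quad\Longrightarrow\quad I_n(\hat\theta)\ge ct_n. \tag{A.7}$$

*Step 3: exclusion of coarse $\theta$.* By Lemma 2 and (A.1), there are constants $s_0,w_0>0$ such that $C_1W_{li}K(Y_l,Y_i)/n\le\hat R/4$ whenever $S>s_0$ or $W_{li}<w_0$. If $S\le s_0$, then $\hat R\ge c$ by Lemma 3. Define
$$\mathcal P=\{(l,i):W_{li}(\theta)\ge w_0\text{ for some }\theta\in\mathcal N\text{ with }S(\theta)\le s_0\}. \tag{A.8}$$
This set depends only on the covariates. We claim that
$$\max_{(l,i)\in\mathcal P}\ \sup_{\Theta_n}K(Y_l,Y_i)=o_p(n). \tag{A.9}$$
For diagonal $H$ we have $K(y,\tilde y)\le\prod_s\psi(y^c_s-\tilde y^c_s)$, where $\psi(u)=C\min(n^A,1/|u|,n^A/u^2)$. Note that $\int\psi\le C\log n$. Integrating first over $u_1$ shows that the set $\{u:\prod_s\psi(u_s)>t\}$ has volume at most $Ct^{-1}(\log n)^{q-1}$. Given the covariates, the left side of (A.9) therefore exceeds $\varepsilon n$ with probability at most
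$$\frac{C|\mathcal P|(\log n)^{q-1}}{\varepsilon n}.$$
By Lemma 8 this is $o_p(1)$ under each of (i), (ii) and (iii), which proves (A.9). So, with probability tending to one, $\Delta\ge\hat R/4\ge n^{-\gamma/2}$ for all coarse $\theta\in\mathcal N$.

*Step 4: conclusion.* Let $\theta_1$ and $\theta_2$ be the grid points that Lemma 1 assigns to a minimizer of $I_n$ and to $\hat\theta$. By (A3), (A.3) and (A.5), $\theta_1$ is fine with probability tending to one. Hence
$$\Delta(\theta_2)\le\Delta(\theta_1)+n^{-2}=O_p(n^{-\gamma}).$$
By (A.3) and Step 3, $\theta_2$ is then fine as well. Applying (A.4) at both points gives (5). ∎

### Proof of Theorem 2

*The design.* Put $r=(p-1)/2$ and $n_0=D_0=1$. For $j\ge1$ define successively
$$a_j=4pD_{j-1},\qquad\omega_j=\frac{4^{-j}}{n_{j-1}\,j\,(ja_j)^r},\qquad n_j=\lceil e^{1/\omega_j^2}\rceil,\qquad T_j=(jn_j\omega_j)^{1/r},\qquad D_j=ja_jT_j.$$
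The density $m$ is a mixture of the following smooth components.

- The $j$th *shell* has mass $\omega_j$. Its radius has a smooth density supported in $[a_j\{1-1/(jT_j)\},a_j]$. Its direction is independent of the radius, with a fixed smooth density supported in $\{u:|u|=1,\ \min_su_s\ge1/(2\sqrt p)\}$.
- The $j$th *outlying component* has mass $1/n_j$ and lies within distance one of $D_j(1,\dots,1)$.
- The remaining mass, which is at least $1/3$, has a density that is positive exactly on the open unit ball.

The mixture is locally finite, so $m$ is smooth. Both $\omega_ja_j^r$ and $D_j^r/n_j=j\omega_j(ja_j)^r$ are at most $4^{-j}$, so $E|X|^r<\infty$.

Now take $n=n_j$ and drop the subscript $j$. We have $\omega\log n\ge4^j$, $\omega\ge(\log n)^{-1/2}$ and $ja\le\log n$. The components with index above $j$ have total mass $o(1/n)$. Thus, with probability tending to $e^{-1}$, exactly one observation $X_l$ comes from the $j$th outlying component, and every other observation lies in the $j$th shell or has norm at most $a/2$. We work on this event.

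*Choice of $h$.* For a shell observation $i$ with direction $u_i$, let $F_i=\sum_{i'}\exp(-T|u_i-u_{i'}|^2/2)$, where the sum runs over the other shell observations. Before conditioning on our event,
$$E(F_i|X_i)\le Cn\omega T^{-(p-1)/2}=C/j.$$
Call $i$ *good* if $F_i\le j^{-1/2}$. By Markov's inequality, at least $n\omega/2$ shell observations are good, with probability tending to one.

Given a good $i$, choose $h_s^2=aX_{ls}/(Tu_{is})$. This is of exact order $ja^2$, so $h$ is admissible. Any two points of norm at most $a$ then have $k=1-O(1/j)$. Hence all weights outside row $l$ are at most $\{1+o(1)\}/n$.

For $|x|\le a$, the kernel $k(X_l,x)$ is proportional to $\exp\{Tu_i'x/a+O(1/j)\}$. For a shell point with direction $u$, the exponent is $T-T|u_i-u|^2/2+O(1/j)$. For the remaining points it is at most $T/2+O(1/j)$. Since $ne^{-T/2}\to0$, we obtain $W_{li}=1-o(1)$, uniformly over good $i$.

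*Choice of $H$.* Put $v=1/(nj^{q+1})$. For each power of two $b\in[n^{-3/4},n^{-1/4}]$, let
$$\mathcal E_b=\{y:\ b/2<|y_1|\le b,\quad|y_2|\le v/b,\quad|y_s|\le1\text{ for }s>2\}.$$
These sets are disjoint, lie in $[-1,1]^q$, and have total volume at least $cv\log n$. By tightness, $Y_l=O_p(1)$. Condition on the covariates and on $Y_l$ in a fixed ball. The good $i$ then satisfy $Y_i-Y_l\in\bigcup_b\mathcal E_b$ independently, each with probability at least $cv\log n$. Since $n\omega v\log n\ge4^j/j^{q+1}\to\infty$, some good $i$ does so with probability tending to one.

For this $i$ and the corresponding $b$, take $h$ as above and $H=j\,\mathrm{diag}(b,v/b,1,\dots,1)$. Then
$$\kappa=(4\pi)^{-q/2}nj,\qquad K(Y_l,Y_i)=2^{q/2}\kappa\{1-o(1)\}.$$

*The value of the criterion.* For fixed $b$, the statistic $U_b=n^{-2}\sum_{i_1\ne i_2}K^{(2)}(Y_{i_1},Y_{i_2})$ has unconditional mean at most $M$ and variance $O(1/n+\kappa/n^2)$. There are $O(\log n)$ values of $b$, so $\max_bU_b\le M+1$ with probability tending to one. We have $\|\hat g_{-l}\|^2\le\kappa$, and $\|\hat g_{-l'}\|^2\le\{1+o(1)\}(\kappa/n+U_b)$ for $l'\ne l$. Keeping only the pair $(l,i)$ in the second sum of $CV$ gives
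$$CV\le\frac\kappa n\{2-2^{1+q/2}+o(1)\}+M+2\le-cj.$$
The first assertion now follows from (A.7).

The smallest value of $I_n$ among the minimizers of $CV$ is a symmetric function of the first $n$ observations. This sequence is unbounded with probability at least $e^{-1}$, and hence almost surely by the Hewitt–Savage zero-one law. ∎

### Proof of Theorem 3

Label the observations so that $X_1>X_2>\cdots$. We use two standard facts about such tails. First, $n^{-1/\alpha}(X_1,X_2,X_3)$ converges in law to a vector with distinct positive components. Second, for each $t>0$, only $O_p(1)$ observations exceed $tn^{1/\alpha}$.

Put $u^2=X_1X_2$ and $2h^2=u^2/\log n$. This $h$ is admissible with probability tending to one, and $k(X_l,X_i)=n^{-(X_l-X_i)^2/u^2}$. Let $d_l=\sum_{i\ne l}k(X_l,X_i)$. All but $O_p(\sqrt n)$ observations lie in $[0,n^{1/(2\alpha)}]$, and these have $d_l=n\{1-o_p(1)\}$ uniformly. Every other observation has $d_l\ge\frac12n^{1-X_l^2/u^2}$. This is at least $\frac12n^{3/4}$ if $X_l\le u/2$. It is at least $\frac12n^{1-X_2/X_1}$ for the $O_p(1)$ remaining $l\ne1$. Since $W_{li}\le1/d_l$,
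$$\sum_{l\ne1}\sum_iW_{li}^2\le\sum_{l\ne1}d_l^{-1}\le1+o_p(1),\qquad\sum_{l\ne1}W_{l1}W_{l2}\le\sum_{l\ne1}d_l^{-2}=o_p(1). \tag{A.10}$$

In the first row, $W_{1i}/W_{12}=n^{-e_i}$ for $i\ge3$, where $e_i=(X_2-X_i)(2X_1-X_2-X_i)/u^2$. As $X_i/X_2\to0$, this exponent tends to $2-X_2/X_1>1$. So, with probability close to one when $t$ is small, the observations below $tn^{1/\alpha}$ have total weight tending to zero. The other $O_p(1)$ observations with $i\ge3$ have $e_i\ge e_3$, and $1/e_3=O_p(1)$. Therefore $W_{12}=1-o_p(1)$.

Let $H$ have eigenvalue $n$ in the direction $Y_1-Y_2$, and eigenvalue $n^{-3}$ on the orthogonal complement. Then $\kappa\ge cn^2$. Since $\max_i|Y_i|=o_p(n)$, we have $K(Y_1,Y_2)=2^{q/2}\kappa\{1-o_p(1)\}$.

Condition on the covariates and on $Y_1,Y_2$. Every $K^{(2)}(Y_i,Y_j)$ with $i\ne j$ and $\{i,j\}\ne\{1,2\}$ then has mean at most $M$. Together with $\|\hat g_{-1}\|^2\le\kappa$ and (A.10), this gives
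$$CV\le\frac\kappa n\{2-2^{1+q/2}+o_p(1)\}+O_p(1).$$
Thus $\min CV\le-cn$ with probability tending to one, and (A.7) applies. ∎

### Proof of Theorem 4

Only Step 3 of the proof of Theorem 1 needs to be changed.

In case (a), Lemma 3 shows that $S\le s_0$ implies $k\ge c$ for observations with the same $x^d$. All weights are then $O_p(1/n)$, so $\mathcal P$ is empty with probability tending to one.

In cases (b) and (c), the point $\theta_1$ of Step 4 satisfies the constraint, because it is fine and has $\kappa/n=O_p(n^{-\gamma})$ by (A.4). The point $\theta_2$ has $S>s_0$ in case (b), and $\kappa/n\le C/\log n$ in case (c). If $\theta_2$ were coarse, the last term in (A.6) would therefore be at most $\hat R/4$, giving $\Delta(\theta_2)\ge n^{-\gamma/2}$. Step 4 now applies as before. ∎

## APPENDIX B

We assume (A1) throughout, and (A2) in Lemmas 3 and 8. In Lemmas 2, 4, 5 and 6 we assume $\kappa\ge\kappa_0$.

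Put $\mu_t=\log\{(1-\lambda_t)(c_t-1)/\lambda_t\}\in[0,C\log n]$. Rescale $x^c_s$ by $1/(\sqrt2h_s)$, and place the categories of the $t$th discrete covariate at the vertices of a regular simplex with side $\sqrt{\mu_t}$. This maps $x$ to a point $z$ in a Euclidean space of fixed dimension, with $k(x,\tilde x)=\exp(-|z-\tilde z|^2)$.

Following Stone (1977), partition that space into finitely many cones, within each of which all angles have cosine at least $7/8$. Expanding squares shows that, for $u,v$ in the same cone,
$$|v|\le|u|\quad\Longrightarrow\quad|u-v|\le|u|-|v|/2. \tag{B.1}$$

**LEMMA 1.** *The search set has a nonrandom subset $\mathcal N$ with at most $n^C$ elements and the following property. With probability tending to one, every $\theta$ has a point of $\mathcal N$ at which $CV$, $I_n$, $S$ and $\kappa$ are within $n^{-2}$ of their values at $\theta$.*

**Proof:** For a large constant $t$, (A1) gives $P(\max_i|X_i^c|>n^t)\to0$. The region $|x^c|>n^t$ contributes at most $Cn^{Aq-tr}\le n^{-3}$ to $I_n$. On its complement, the derivatives of $\log k$ with respect to $\theta$ are bounded by a power of $n$, and hence so are those of the weights. The same is true of the derivatives of $K(y,\cdot)$, in both the supremum norm and the $L^2$ norm. The search set is convex with polynomial diameter, so a grid of polynomially small mesh suffices. ∎

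For a set $\mathcal I$ of indices, let $\hat g_{\mathcal I}$ be the estimator at $x$ based on the observations in $\mathcal I$, with $\hat g_\emptyset=0$. Let $e(x,\mathcal I)$ be the expectation of $\|\hat g_{\mathcal I}-g_x\|^2$ given the covariates.

**LEMMA 2.** *If $W_i$ are the weights of $\hat g_{\mathcal I}$, then $c\kappa\sum_iW_i^2\le e(x,\mathcal I)\le C\kappa$. In particular, $R\ge c\kappa/n$ and $\hat R\ge c\kappa S/n$.*

**Proof:** The upper bound follows from $\|\hat g_{\mathcal I}\|^2\le\kappa$. The variance part of $e(x,\mathcal I)$ is $\sum_iW_i^2(\kappa-\|Kg_i\|^2)$. If $Y$ and $\tilde Y$ are independent draws from $g_i$, then
$$\|Kg_i\|^2=EK^{(2)}(Y,\tilde Y)\le\kappa\,E\exp\{-|H^{-1}(Y^c-\tilde Y^c)|^2/4\}.$$
Also $P\{|H^{-1}(Y^c-\tilde Y^c)|\le t\}\le Ct^q/\kappa_0\le1/2$ for a small fixed $t$. Hence $\|Kg_i\|^2\le(1-c)\kappa$. ∎

**LEMMA 3.** *With probability tending to one, every $\theta$ with $S<n^\delta$ satisfies $\min_sh_s\ge cS^{-2}$ and $\hat R\ge cS^{-4(p+2)}$.*

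**Proof:** W.o.p., every dyadic subcube of $Q$ with side $b\ge n^{-1/(2p)}$ contains at least $cnb^p+1$ observations. Say $h_1=\min_sh_s$, and put $b_*=\max(h_1,n^{-1/(2p)})$. We first show that $S\ge cb_*^{-1/2}$. Since $S\ge1$, we may assume that $b_*$ is small. Choose a dyadic side $b\in[b_*,2b_*]$.

For $X_l\in Q$, compare with the observations in its own subcube. The total weight that row $l$ gives to observations with $|X^c_{i1}-X^c_{l1}|>\sqrt b$ is at most
$$Cb^{-p}\exp\{-(b-pb^2)/(2h_1^2)\}\le Cb^{-p}\exp\{-(1/b-p)/2\}\le1/2.$$
Cut the first axis into intervals of length $\sqrt b$. At least $c/\sqrt b$ of the resulting slabs each contain at least $cn\sqrt b$ observations from $Q$. Let $N_j$ count all observations in the $j$th such slab and its two neighbors, so that $\sum_jN_j\le3n$. Two applications of the Cauchy–Schwarz inequality give
$$S\ge\sum_j\frac{cn\sqrt b}{4N_j}\ge\frac c{\sqrt b}.$$
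As $2\delta<1/(2p)$, the first assertion follows.

For the second, write $B_l=K\sum_iW_{li}g_i-g_l$, $k_{li}=k(X_l,X_i)$ and $d_l=\sum_{i\ne l}k_{li}\le n$. The operator $K$ is positive semidefinite because $\lambda_t\le1-1/c_t$. Polarization therefore gives $\langle g_l,Kg_i\rangle\le\|g_l+g_i\|^2/4$. By the symmetry of $k_{li}$,
$$-\sum_ld_l\langle g_l,B_l\rangle=\sum_{l\ne i}k_{li}\{\|g_l\|^2-\langle g_l,Kg_i\rangle\}\ge\frac14\sum_{l\ne i}k_{li}\|g_l-g_i\|^2. \tag{B.2}$$
The left side is at most $n^2(M\hat R)^{1/2}$. Thus $\hat R^{1/2}\ge cU(b)$ for every $b\le h_1$, where
$$U(b)=n^{-2}\sum_{l\ne i}\mathbf 1(X_l,X_i\in Q,\ |X^c_l-X^c_i|\le b)\,\|g_l-g_i\|^2.$$

Let $b\le1$, and split the segment from $x$ to $\tilde x$ into $N=\lceil\mathrm{diam}(Q)/b\rceil$ equal pieces. The map from $(x,\tilde x)$ to the endpoints of one piece has Jacobian $N^{-p}$. Hence, by (A2),
$$0<\iint_{Q^2}\|g_x-g_{\tilde x}\|^2\,dx\,d\tilde x\le N^{p+2}\iint_{Q^2,\ |x-\tilde x|\le b}\|g_x-g_{\tilde x}\|^2\,dx\,d\tilde x,$$
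and so $EU(b)\ge cb^{p+2}$. For $b\ge cn^{-2\delta}$ this is at least $cn^{-1/8}$. Hoeffding's inequality for bounded U-statistics then gives $U(b)\ge cb^{p+2}$ w.o.p., for all powers of two in this range. Take $b$ of order $S^{-2}$. ∎

**LEMMA 4.** *W.o.p., $|\hat R-R|\le Cn^{-\delta/5}(R+\hat R)+\kappa n^{4\delta/5-1}$.*

**Proof:** Put $\varepsilon=n^{-\delta/5}$. Independently of the data, form a set $\mathcal D$ by including each index independently with probability $\varepsilon^2$. Let $E_{\mathcal D}$ denote expectation over $\mathcal D$ alone.

Fix $x$ and a nonempty $\mathcal I$, with weights $W_i$, and let $W_{\mathcal D}=\sum_{i\in\mathcal I\cap\mathcal D}W_i$. If $W_{\mathcal D}<1$, then
$$\hat g_{\mathcal I\setminus\mathcal D}-\hat g_{\mathcal I}=-\frac1{1-W_{\mathcal D}}\sum_{i\in\mathcal I}\{\mathbf 1(i\in\mathcal D)-\varepsilon^2\}W_i\{K(Y_i,\cdot)-\hat g_{\mathcal I}\}.$$
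By Chebyshev's inequality, $W_{\mathcal D}>1/2$ has probability at most $16\varepsilon^2\sum_iW_i^2$. Both estimators have squared norm at most $\kappa$. Hence, by Lemma 2,
$$E_{\mathcal D}\|\hat g_{\mathcal I\setminus\mathcal D}-\hat g_{\mathcal I}\|^2\le80\varepsilon^2\kappa\sum_iW_i^2\le C\varepsilon^2e(x,\mathcal I).$$
Minkowski's inequality now gives
$$E_{\mathcal D}\,e(x,\mathcal I\setminus\mathcal D)=\{1+O(\varepsilon)\}\,e(x,\mathcal I). \tag{B.3}$$

Let $Z_1=\sum_{l\in\mathcal D}e(X_l,\mathcal D^c)$ and $Z_2=n\varepsilon^2\int e(x,\mathcal D^c)m(x)\,dx$. By (B.3),
$$E_{\mathcal D}Z_1=n\varepsilon^2\hat R\{1+O(\varepsilon)\},\qquad E_{\mathcal D}Z_2=n\varepsilon^2R\{1+O(\varepsilon)\}.$$
Given $\mathcal D$ and the covariates outside it, $Z_1$ is a sum of i.i.d. variables in $[0,C\kappa]$. Also $|\mathcal D|=n\varepsilon^2\{1+O(\varepsilon)\}$ w.o.p. By Bernstein's inequality, w.o.p.
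$$|Z_1-Z_2|\le C\varepsilon Z_2+C\kappa\varepsilon^{-1}\log^2n.$$
The left side never exceeds $Cn\kappa$. By Markov's inequality, the same bound therefore holds w.o.p. after $E_{\mathcal D}$ is applied to both sides, with a larger $C$. Divide by $n\varepsilon^2$. ∎

For a function $f$ of $y$, put $\nu_j(f)=f(Y_j)-\langle f,g_j\rangle$. Given the covariates, this has mean zero and variance at most $M\|f\|^2$. For $J\in\{K,K^{(2)}\}$, put $J_{ij}=\nu_j\{J(Y_i,\cdot)-Jg_i\}$. Then $J_{ij}=J_{ji}$ and $|J_{ij}-J(Y_i,Y_j)|\le2M$. The next lemma is a weak form of the U-statistic inequalities of Giné, Latała, and Zinn (2000).

**LEMMA 5.** *Let $V$ be a matrix with nonnegative entries and Frobenius norm $|V|_F$, and let $\tau>0$. Both may depend on the covariates. Then*
$$\sum_{i\ne j}V_{ij}J_{ij}\prec\sqrt\kappa\,|V|_F+\kappa\max_{i,j}V_{ij}, \tag{B.4}$$
$$\sum_{i\ne j}V_{ij}J_{ij}-\sum_{i\ne j,\ V_{ij}>\tau}V_{ij}J(Y_i,Y_j)\prec\sqrt\kappa\,|V|_F+\kappa\tau+|V|_F^2/\tau. \tag{B.5}$$

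**Proof:** We condition on the covariates. For $t\ge2$, martingale differences $D_j$ with conditional variances $s_j^2$ satisfy (Burkholder (1973))
$$E\Big|\sum_jD_j\Big|^t\le C_t\Big\{E\Big(\sum_js_j^2\Big)^{t/2}+\sum_jE|D_j|^t\Big\}. \tag{B.6}$$
It suffices to treat the terms with $i<j$. Take $D_j=\sum_{i<j}V_{ij}J_{ij}=\nu_j(f_j)$, where $f_j=\sum_{i<j}V_{ij}\{J(Y_i,\cdot)-Jg_i\}$. Let $\Lambda$ be the right side of (B.4).

The bounded differences inequality gives $E\|f_j\|^t\le C_t(\kappa\sum_iV_{ij}^2)^{t/2}$. Since $s_j^2\le M\|f_j\|^2$, Minkowski's inequality bounds the first term in (B.6) by $C_t\Lambda^t$. Given $Y_j$, the summands of $D_j$ are independent, centered and bounded by $C\kappa\max V_{ij}$, with total variance at most $C\kappa|V|_F^2$. So (B.6) also gives $E|D_j|^t\le C_tn\Lambda^t$. Thus $E|\sum_jD_j|^t\le C_tn^2\Lambda^t$ for every $t$, which proves (B.4).

For (B.5), apply (B.4) to the entries not exceeding $\tau$. The other entries sum to at most $|V|_F^2/\tau$. ∎

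**LEMMA 6.**

*(i) $I_n-R\prec(R/n)^{1/2}+\kappa/n$ and $(R-I_n)_+\prec(R/n)^{1/2}$. The same bounds hold for $\hat I_n$ and $\hat R$.*

*(ii) $\Delta-\hat R\prec(\hat R/n)^{1/2}+\kappa/n$.*

*(iii) $\big\{\hat R-\Delta-\frac2n\sum_{W_{li}>n^{-\delta}}W_{li}K(Y_l,Y_i)\big\}_+\prec(\hat R/n)^{1/2}+\kappa n^{-1-\delta}+Sn^{\delta-1}$.*

**Proof:** We first show that
$$w_i:=\int W_i(x)m(x)\,dx\prec\frac1n,\qquad\frac1n\sum_lW_{li}\le\frac{C\log n}n. \tag{B.7}$$
Let $N(x)$ count the $j\ne i$ for which $z_j-z_i$ lies in the same cone as $z-z_i$ and is no longer than $z-z_i$. By (B.1), $W_i(x)\le1/\{1+N(x)\}$. For the same reason, if $l$ is the $j$th closest observation to $z_i$ in a cone, then $W_{li}\le1/j$. This gives the second bound.

Given $X_i$, the count $N(x)$ is binomial with some success probability $F(x)$. The sets that define $F$ are nested within each cone, so $\{x:F(x)\le u\}$ has probability at most $Cu$. The $L^t$ norm of $1/\{1+N(x)\}$ is at most $C_t/\{1+nF(x)\}$. By Minkowski's inequality, the $L^t$ norm of $w_i$ is at most $C_tn^{-1}\log n$ for every $t$. This gives the first bound.

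(i) Define
$$\xi_i=K(Y_i,\cdot)-Kg_i,\qquad B_x=K\sum_iW_i(x)g_i-g_x,$$
$$f_i=\int W_i(x)B_x\,m(x)\,dx,\qquad\Gamma_{ij}=\int W_i(x)W_j(x)\,m(x)\,dx.$$
Since $\hat g(\cdot|x)-g_x=B_x+\sum_iW_i(x)\xi_i$, expanding the square yields
$$I_n-R=2\sum_i\nu_i(Kf_i)-2\sum_i\Gamma_{ii}\nu_i(K^{(2)}g_i)+\sum_{i\ne j}\Gamma_{ij}K^{(2)}_{ij}. \tag{B.8}$$
The matrix $\Gamma$ is positive semidefinite, with nonnegative entries and row sums $w_i$. By (B.7) and Lemma 2,
$$\max_{i,j}\Gamma_{ij}\prec1/n,\qquad\kappa|\Gamma|_F^2\le\kappa\max_iw_i\operatorname{tr}\Gamma\prec R/n.$$
Since $|B_x|\le M$ pointwise, the terms of the first sum in (B.8) are bounded by $2Mw_i$. Their total variance is at most $M\sum_i\|f_i\|^2\le MR\max_iw_i$. The terms of the second sum are bounded by $M\Gamma_{ii}$. As $R\ge c/n$, the inequalities of Bernstein and Hoeffding show that both sums are $\prec(R/n)^{1/2}$.

Applying (B.4) to the third sum gives the two-sided bound. For the one-sided bound, apply (B.5) with $\tau=|\Gamma|_F/\sqrt\kappa$, and use $K^{(2)}\ge0$. The proof for $\hat I_n$ is identical, with the average over rows $l$ in place of the integral over $x$.

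(ii) and (iii) With $B_l$ as in Lemma 3, definition (A.2) gives
$$\Delta=\hat I_n-\frac2n\sum_l\nu_l(B_l)-\frac2n\sum_{l\ne i}W_{li}K_{li}.$$
The middle term is $\prec(\hat R/n)^{1/2}$ by Bernstein's inequality. The matrix $V=W/n$ has $|V|_F^2=S/n^2\le C\hat R/(n\kappa)$. Combining (i) with (B.4) gives (ii). Combining the one-sided bound in (i) with (B.5), for $\tau=n^{-1-\delta}$, gives (iii). ∎

**LEMMA 7.** *Fix $s_0$ and $\varepsilon>0$. There is a constant $C$ such that, for large $n$, any points $z_1,\dots,z_n$ with $S\le s_0$ can be covered by $C$ balls of radius $n^\varepsilon$.*

**Proof:** Put $\rho_l=\min_{i\ne l}|z_i-z_l|$, $S_l=\sum_iW_{li}^2$ and $\ell=n^\varepsilon/8$. If $t\ge\max(\rho_l,\log n)$, row $l$ gives weight at most $ne^{-2t}\le1/2$ to the points outside the ball $B(z_l,t+1)$. Hence
$$S_l\ge\frac1{4\,\#\{i:z_i\in B(z_l,t+1)\}}. \tag{B.9}$$

*Points with a close neighbor.* Suppose that $\rho_l\le\log n$. Let $N_j$ count the points in $B(z_l,4^j\log n)$, and let $j_0=\lfloor(\varepsilon/2)\log n\rfloor$, so that $4^{j_0}\log n<\ell/2$. Some $j<j_0$ has $N_{j+1}\le n^{1/j_0}N_j\le CN_j$. Apply (B.9) with $t=4^j\log n$ to each point of the $j$th ball. Together these rows contribute at least $N_j/(4N_{j+1})\ge c$ to $S$. It follows that a maximal $\ell$-separated subset $\mathcal Z_1$ of $\{z_l:\rho_l\le\log n\}$ has at most $C$ elements.

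*Local minima of $\rho$.* Let $\mathcal Z_2$ consist of the $z_l$ such that $\rho_l>\log n$ and $\rho_i\ge\rho_l/2$ for all $z_i\in B(z_l,2\rho_l)$. That ball contains at most $C$ points, so $S_l\ge c$ by (B.9). Hence $|\mathcal Z_2|\le C$.

Let $\mathcal Z=\mathcal Z_1\cup\mathcal Z_2$ and $D_l=\mathrm{dist}(z_l,\mathcal Z)$. From a point outside $\mathcal Z_2$ with $\rho>\log n$, we can move a distance at most $2\rho$ to a point where $\rho$ is less than half as large. Iterating gives $D_l\le4\rho_l+\ell$. Thus $\rho_l\ge D_l/8$ whenever $D_l\ge2\ell$. Comparing volumes,
$$\#\{l:t\le D_l\le2t\}\le C\quad\text{for all }t\ge2\ell. \tag{B.10}$$

*The remaining points.* List the points with $D_l\ge8\ell$ in increasing order of $D_l$. Cut the list into blocks of length $1+|\mathcal Z|\times(\text{number of cones})$. Each full block contains points $z_j$ and $z_l$, with $D_j\le D_l$, that share a nearest element of $\mathcal Z$ and lie in the same cone at that element. By (B.1), $\rho_l\le D_l-D_j/2$.

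Every $z_i\in B(z_l,\rho_l+1)$ therefore has $D_j/4\le D_i\le2D_l$. Those with $D_j<D_i<D_l$ belong to the block, and by (B.10) there are at most $C$ others. So $S_l\ge c$ by (B.9), and the number of blocks is bounded. Hence all but $C$ points lie within $8\ell=n^\varepsilon$ of $\mathcal Z$. ∎

**LEMMA 8.** *The set (A.8) satisfies $|\mathcal P|=o_p(n)$. If $r>(p-1)/2$ or $m$ is bounded, then $|\mathcal P|=O_p(n^{1-c})$.*

**Proof:** Let $\mathcal N_0=\{\theta\in\mathcal N:S\le s_0\}$, which we may assume is nonempty. By Lemma 3 we may also assume that $\min_sh_s\ge c$ on $\mathcal N_0$.

*Reduction to boundedly many rows.* For each $s\le p$, apply Lemma 7 with $\varepsilon=1/(6p)$ at an element of $\mathcal N_0$ with the smallest $h_s$. Intersect the resulting $p$ partitions of the sample with the partition by $X^d$. This gives at most $C$ groups, each of diameter at most $\ell=2\sqrt p\,n^\varepsilon$ in the $z$-coordinates of every $\theta\in\mathcal N_0$.

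Divide $\mathcal N_0$ into $O(\sqrt n)$ classes, within which each $\log h_s$ varies by at most $\ell^{-2}$ and each $\mu_t$ by at most one. Suppose that $l$ is not alone in its group. Then $\sum_{j\ne l}k(X_l,X_j)\ge e^{-\ell^2}$, and $W_{li}(\theta)\ge w_0$ forces $|z_l-z_i|\le2\ell$.

Now move $\theta$ within its class. Kernel values at distance at most $2\ell$ change by bounded factors, and the others sum to at most $ne^{-2\ell^2}\le e^{-\ell^2}$. Hence $W_{li}\ge c$ throughout the class. Since $S\le s_0$, each class yields at most $C$ such pairs. At most $C$ rows are alone in their groups, so
$$|\mathcal P|\le C\sqrt n+C\max_l|\mathcal P_l|,\qquad\mathcal P_l=\{i:(l,i)\in\mathcal P\}. \tag{B.11}$$
In counting $\mathcal P_l$ we treat each value of $X_i^d$ separately, use only observations with that value, and omit the superscript $c$.

*The general bound.* Let $i\in\mathcal P_l$. Of the $2^p$ unit coordinate cubes with a vertex at $X_i$, take the one that points toward $X_l$. Every $X_j$ in it has $(X_{js}-X_{ls})^2\le(X_{is}-X_{ls})^2+1$ for all $s$, and so $W_{lj}\ge cW_{li}$ if $j\ne l$. This cube therefore contains at most $C_2$ observations, for a constant $C_2$.

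Call $i$ a *corner point* if one of its $2^p$ cubes contains at most $C_2$ observations. By the Lebesgue density theorem, all $2^p$ cubes at $X_i$ almost surely have positive probability. By dominated convergence, the expected number of corner points is $o(n)$. With (B.11), this proves the first assertion.

For the second assertion, put $a=n^\zeta$ with $\zeta>0$ small. Only $O_p(n^{1-r\zeta})$ observations have $|X_i|>a$. It remains to count the $i\in\mathcal P_l$ with $|X_i|\le a$.

*Bounded $m$.* Use a grid of mesh $b=n^{-1/(2p)}$. W.o.p., every cell that meets $B(0,a)$ contains at most $Cnb^p$ observations. Fix one of the $2^p$ diagonal directions. Cover $B(0,a)$ by $Ca^pb^{1-p}$ runs, each made of $\lfloor1/b\rfloor$ consecutive cells in that direction. The unit cube in that direction at a point of one cell contains all later cells of its run. So only the last $C_2+1$ occupied cells of a run can contain corner points for this direction. Hence $B(0,a)$ contains at most $Ca^pnb$ corner points, which is $O(n^{1-c})$ for small $\zeta$.

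*The case $r>(p-1)/2$.* We use a device from the approximation of convex bodies (Dudley (1974), Bronshtein and Ivanov (1975)). Fix $l$. For $j\ne l$ with $|X_j|\le a$, let $v_j\in\mathbb R^p$ have coordinates $2X_{ls}X_{js}-X_{js}^2$. Then
$$|v_j|\le v_0:=3a\max\big(a,\max_{l'}|X_{l'}|\big)=O_p(n^{\zeta+1/r}),$$
where the inner maximum is over the whole sample. Among these $j$, the weight $W_{lj}$ is proportional to $\exp(\sigma'v_j)$, where $\sigma_s=1/(2h_s^2)\le C$.

For $i\in\mathcal P_l$ with $|X_i|\le a$, choose $\theta\in\mathcal N_0$ with $W_{li}\ge w_0$, and put $u_i=\sigma/|\sigma|$. Any $j$ with $u_i'(v_i-v_j)\le1$ has $W_{lj}\ge c$, so there are at most $C$ such $j$. The graph that joins each $i$ to these $j$ has bounded average degree. By Turán's theorem, a fixed fraction of the indices being counted form a set in which $u_i'(v_i-v_j)>1$ for all distinct $i,j$.

For $i$ in this set, choose $t_i\ge v_0$ so that $\tilde v_i=v_i+t_iu_i$ has norm $2v_0$. Then
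$$|\tilde v_i-\tilde v_j|^2\ge2(v_i-v_j)'(t_iu_i-t_ju_j)\ge4v_0.$$
A sphere of radius $2v_0$ in $\mathbb R^p$ contains at most $Cv_0^{(p-1)/2}$ points with this separation. Since $r>(p-1)/2$, this is $O_p(n^{1-c})$ for small $\zeta$. ∎

**LEMMA 9.** *Assumption (A1) and condition (4) imply (A3).*

**Proof:** Set every bandwidth equal to $b=n^{-\zeta}$ and every $\lambda_t$ equal to $n^{-A}$. For each value of $x^d$, cover the ball of radius $n^{1/(8p)}$ by grid cubes of side $b$. Call $x$ *regular* if it lies in such a cube with probability at least $n^{-1/2}$. The other $x$ have total probability $O(n^{-r/(8p)}+n^{-3/8}b^{-p})$, and the loss at each of them is $O(b^{-q})$.

At a regular $x$, w.o.p. $\sum_ik(x,X_i)\ge c\sqrt n$. Then $\sum_iW_i(x)^2\le Cn^{-1/2}$. Moreover, the observations with a different $x^d$, or farther than $b\log n$ from $x$, have total weight $O(1/n)$. By (4),
$$EI_n=O\big\{b^{-q}(n^{-r/(8p)}+n^{-3/8}b^{-p})+(b\log n)^{2\beta}\big\}.$$
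For small $\zeta>0$ this is $O(n^{-\gamma})$ with $\gamma>0$. ∎
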